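# A short convergence proof for the Benders squared (B²) algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Nannicini, Traversi and Wolfler Calvo for B², a nested decomposition algorithm for discounted infinite-horizon stochastic linear programs. We work under the conditions used in their proof: finitely many i.i.d. right-hand sides, relatively complete recourse, stage costs bounded below, finite value functions, polynomially bounded iterates, randomly sampled forward passes, and tight cuts that are never discarded. With probability 1, the lower bound and the cost of the policy followed by the forward pass converge to the optimal value. If the evaluation paths are drawn afresh, the returned gap is an asymptotically valid confidence bound for the policy that the upper bound evaluates. The proof compares cuts at finitely many states. It needs no truncated value functions, no convergence theorem for cutting planes, and no bound on the slopes of the cuts. An example shows that such a bound need not exist.

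**Keywords** Benders Decomposition · Stochastic Programming · Infinite Horizon · Almost Sure Convergence

## 1 Introduction

Many planning problems under uncertainty have no natural last period. When the data are stationary and costs are discounted, the same value functions describe the future at every stage, so a Benders cut found at one stage can be used at all the others. The B² algorithm of Nannicini, Traversi and Wolfler Calvo [9] exploits this by running Stochastic Dual Dynamic Programming (SDDP) [10] with a single pool of cuts and a growing horizon. Their main result [9, Thm. 1] is that the computed policy becomes $\epsilon$-optimal with probability 1, and that the returned gap bounds its suboptimality at an approximate confidence level.

The proof in [9] introduces the value functions of a truncated problem and a separate tolerance for each stage. It then argues backward through the stages, invoking a generalization of Kelley's theorem [7] at each one. This paper replaces that argument with three observations. Fix a depth in the scenario tree and a tolerance, and call a node within that depth *violated* if its parent underestimates its subproblem value by more than the tolerance.

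1. Only finitely many passes can meet a violated node.
2. Random sampling keeps meeting violated nodes for as long as there are any.
3. A policy without violated nodes is nearly optimal.

Our hypotheses, listed in Sections 2 and 4.1, are those used in the original proof. Some are implicit there, and three points are narrower than a literal reading of [9]. The polynomial growth bounds must hold for the iterates, and not only for an optimal solution. The confidence statement requires evaluation paths that are independent of the cuts. Finally, it concerns the policy that the upper bound evaluates, and holds for the purely greedy policy up to an explicit vanishing error. We show by examples that the statement is false if any of these qualifications is dropped.

Sections 2 and 3 set up the problem and the cuts. Section 4 recalls the algorithm and proves the theorem. Section 5, which the proof does not use, contains the examples, and Section 6 concludes.

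**Literature review.** For finite-horizon linear problems, Philpott and Guan [11] prove convergence of SDDP from the fact that only finitely many distinct cuts exist. Our overall plan is modeled on theirs. Convex problems are treated in [4] through Lipschitz estimates. Infinite-horizon versions of SDDP also appear in [2,13], and Ju and Lan [6] obtain complexity bounds for related algorithms using Lipschitz models and nets of the state space.

The closest work is by Leclère [8], who obtains convergence rates for randomly sampled SDDP, including an infinite-horizon version with geometric pass lengths. He writes the gap as an expected sum of Bellman residuals, following Efroni et al. [3, Lemma 2]. He then uses a Lipschitz constant common to all cuts to convert each residual into an increase of a bounded potential. Our third step is the same telescoping argument. We dispense with the Lipschitz estimate and the potential, at the price of obtaining no rate. This matters for the theorem of [9], because under its hypotheses the cuts need not have a common Lipschitz constant (Example 1).

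The tool that replaces them is Lemma 1, a form of Dickson's lemma [1]. The same comparison of cuts at vertices is used in [5, App. A.2] to prove termination of a Benders method with a single master problem. The ingredients are therefore known. Our contribution is to show that together they give the infinite-horizon theorem in about a page.

## 2 Problem formulation and assumptions

Let $K=\{1,\dots,\kappa\}$ index the scenarios, with probabilities $p_k>0$, and let the index $0$ stand for the deterministic data of stage 0. In scenario $k$ with incoming state $\bar y$, the available pairs of action and outgoing state are
$$
X_k(\bar y)=\{(x,y):\ Ax+Gy\ge b_k+T\bar y,\ \ Dx\ge d_k,\ \ Wy\ge w_k\}.
$$

The nodes at depth $t$ of the scenario tree are the paths $s\in S_t=K^t$. Such a node has last scenario $s_t$, probability $p_s=p_{s_1}\cdots p_{s_t}$, parent $\underline s$, and children $(s,k)$, $k\in K$. A *policy* $\pi$ selects $(x(s),y(s))\in X_{s_t}(y(\underline s))$ at every node. At the root, $s_0=0$ and the incoming state is a given vector $y_{-1}$. With stage cost $f(x,y)=c^\top x+h^\top y$ and discount factor $0\le\delta<1$, the problem is
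$$
v^*=\inf_\pi J(\pi),\qquad J(\pi)=\sum_{t=0}^\infty\delta^t\sum_{s\in S_t}p_s\,f(x(s),y(s)).\tag{IHLP}
$$
A policy is *$\epsilon$-optimal* if $J(\pi)\le v^*+\epsilon$. We write $V^{*,k}(\bar y)$ for the optimal value of the same problem started from state $\bar y$ in scenario $k$, so that $v^*=V^{*,0}(y_{-1})$.

Let $Y(s)$ be the set of values of $y(s)$ allowed by the constraints at $s$ and its ancestors. It is a projection of a polyhedron, hence a polyhedron. The union $Y$ of all these sets is the set of *feasible states*. Our assumptions are numbered as in [9].

- **(A1)** The set $K$ is finite.
- **(A2)** The functions $V^{*,k}$, $k\in K$, are finite on $Y$. There are constants $U,\theta$ such that every policy produced by the algorithm satisfies $\|(x(s),y(s))\|_\infty\le U(1+t)^\theta$ for all $t$ and $s\in S_t$.
- **(A3)** The scenarios at stages $t\ge1$ are i.i.d.
- **(A4)** The sets $X_0(y_{-1})$ and $X_k(\bar y)$, for $k\in K$ and $\bar y\in Y$, are nonempty.
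- **(A5)** On all these sets, $f$ is bounded below by a constant $\bar\ell$.

Assumption (A5) is in the form derived in [9, Sect. 4.3]. Assumption (A2) is worded in [9] as the possibility of imposing the growth bounds without changing the solution. The proof there, however, applies the bounds to all feasible solutions when it chooses the truncation, and it uses compactness of the set of trial states. Bounds on all feasible solutions, together with (A4), imply our (A2). Bounds on an optimal solution alone do not suffice for the theorem (Example 2).

Replacing $f$ by $f-\bar\ell$ shifts all values by the same constant, so from now on $f\ge0$ at feasible decisions. For any policy that obeys the growth bounds, the stages $t\ge m$ contribute to $J$ at most
$$
\rho(m)=\sum_{t\ge m}\delta^t\big[(\|c\|_1+\|h\|_1)\,U(1+t)^\theta+|\bar\ell|\big],
$$
and $\rho(m)\to0$ as $m\to\infty$.

## 3 Benders decomposition: preliminaries

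A *cut* is an inequality $z(j)\ge g(y)$, where $j\in K$ and $g$ is affine. Every pool $C$ of cuts contains the initial cuts $z(j)\ge0$, $j\in K$. The subproblem $P^k_C(\bar y)$ is the linear program
$$
v^k_C(\bar y)=\min\Big\{f(x,y)+\delta\sum_{j\in K}p_jz(j):\ (x,y)\in X_k(\bar y),\ (y,z)\text{ satisfies the cuts in }C\Big\}.
$$
For the pairs $(k,\bar y)$ in (A4), it is feasible and its objective is nonnegative, so primal and dual optimal solutions exist.

The state $\bar y$ enters only the right-hand side. The objective value of a fixed dual feasible solution is therefore an affine function $g(\bar y)$, and $g\le v^k_C$ by weak duality. We call $z(k)\ge g(y)$ a *Benders cut*. It is *tight* at $\bar y$ if $g(\bar y)=v^k_C(\bar y)$, that is, if the dual solution is optimal for $P^k_C(\bar y)$.

In [9], cuts are obtained from the feasibility problem $RB^k_C(\bar y,\bar z)$, which asks for a solution of $P^k_C(\bar y)$ with objective value at most $\bar z$. This problem is infeasible exactly when $v^k_C(\bar y)>\bar z$. After normalization, its infeasibility certificates are the dual feasible solutions above with $g(\bar y)>\bar z$.

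**Proposition 1** *Let $C$ be built from the initial cuts by successively adding Benders cuts. Then every cut $z(k)\ge g(y)$ in $C$ satisfies $g\le V^{*,k}$ on $Y$, and $v^0_C(y_{-1})\le v^*$.*

*Proof* The first claim holds for the initial cuts because $f\ge0$. Suppose it holds for $C$. Take a pair $(k,\bar y)$ as in (A4), and any policy started from it, with first decision $(x,y)$. Since $y\in Y$, setting $z(j)=V^{*,j}(y)$ gives a feasible solution of $P^k_C(\bar y)$ whose objective value is at most the cost of the policy. Hence $v^k_C(\bar y)\le V^{*,k}(\bar y)$. This gives the second claim and, by weak duality, extends the first to the next cut. □

## 4 Description of the algorithm and convergence

### 4.1 Description of B²

**Algorithm 1** (B², [9]). Start with the initial cuts. For $\tau=1,2,\dots$ perform the following steps.

1. Draw a nonempty batch of paths from $S_\tau$, of a size fixed in advance. For each path, perform one *iteration*, consisting of two passes.
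   - *Forward pass.* At the nodes $s$ of the path, from the root to depth $\tau$, solve $P^{s_t}_C(\hat y(\underline s))$. Denote the solution by $\hat x(s),\hat y(s),(\hat z(s,k))_{k\in K}$ and its value by $\hat v(s)$.
   - *Backward pass.* At the same nodes, from depth $\tau$ to depth 1, add a Benders cut to $C$ whenever $RB^{s_t}_C(\hat y(\underline s),\hat z(s))$ is infeasible.
2. Extend the paths of earlier batches by one stage, and add Benders cuts generated at the new nodes.
3. Compute $LB=v^0_C(y_{-1})$ and the bound $UB$ of Section 4.2. Stop if $UB-LB$ is small enough.

To study convergence we let the algorithm run forever. Let $C_n$ be the pool after $n$ iterations, including the cuts of step 2 if iteration $n$ ends a batch. Let $\mathcal F_n$ be the history up to that point, excluding paths not yet used. Let $\tau_n$ be the horizon of iteration $n$, so that $\tau_n\to\infty$, and put $LB_n=v^0_{C_n}(y_{-1})$.

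Solving the forward subproblems with the pool $C_n$ at *every* node of the infinite tree defines the greedy policy $\pi_n$, together with numbers $\hat v(s)$ and $\hat z(s)$. We suppress their dependence on $n$. The following conventions fix the choices that the pseudocode leaves open.

- **(B1)** The cuts of the backward pass are tight at $\hat y(\underline s)$, and no cut is discarded.
- **(B2)** Ties between optimal solutions are resolved by an $\mathcal F_n$-measurable rule, and the forward pass of iteration $n+1$ follows the resulting policy $\pi_n$.
- **(B3)** For every $m$ there is $q>0$ such that, for all large $n$ and conditionally on $\mathcal F_n$, iteration $n+1$ visits any given node of depth at most $m$ with probability at least $q$.

The proof of [9, Lemma 1] likewise takes each cut to attain the subproblem value, identifies the policy with the forward pass, and samples each path with positive probability. Condition (B3) holds if the paths are drawn independently, either uniformly or with the probabilities $p_s$.

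Enlarging the pool can only increase the value of a subproblem. Thus, if iteration $n+1$ visits a node $s$ with $\hat v(s)>\hat z(s)$, its backward pass adds a cut $z(s_t)\ge g(y)$ with
$$
g(\hat y(\underline s))\ge\hat v(s).\tag{1}
$$

### 4.2 Computation of upper bounds

The upper bound of [9] evaluates a policy $\bar\pi_n$ that follows $\pi_n$ through stage $\tau_n$, and then switches to a feasible continuation whose expected cost can be computed. By default, the continuation moves to a fixed state and stays there. As in [9], statements about $\bar\pi_n$ presuppose that a continuation is available. Assumption (A2) refers to both $\pi_n$ and $\bar\pi_n$.

For $s\in S_{\tau_n}$, let $F(s)$ be the discounted cost of stages $0,\dots,\tau_n$ along $s$, plus the expected discounted cost of the continuation from $\hat y(s)$. Then $\sum_sp_sF(s)=J(\bar\pi_n)$. From $N$ evaluation paths one computes the usual statistical bound [12],
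$$
UB=\operatorname{mean}(F)+q_\alpha\operatorname{stdev}(F)/\sqrt N,
$$
where $q_\alpha$ is the standard normal quantile of level $\alpha\in(0,1)$.

We take the evaluation paths to be i.i.d. with law $(p_s)$ and independent of $\mathcal F_n$. This is what the appeal to the central limit theorem in [9] requires. The pseudocode there reuses the paths that generated the cuts, and in that case the confidence claim can fail (Example 5).

### 4.3 Convergence

It is observed in [9] that the finiteness argument for SDDP is unavailable, because each new cut can create new extreme points of the dual. The argument can be recovered by counting only cuts that are violated by more than a fixed amount, and by looking at extreme points of the sets of states instead.

**Lemma 1** *Let $E$ be a finite set of points, and let $g_1,g_2,\dots$ be affine functions with $\sup_ig_i(e)<\infty$ for every $e\in E$. For every $\eta>0$ there are indices $i<j$ such that $g_j\le g_i+\eta$ on $\operatorname{conv}E$.*

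*Proof* Pass to a subsequence along which $g_i(e)$ is monotone for every $e\in E$. Each of these finitely many sequences is nonincreasing or convergent, so $g_{i+1}\le g_i+\eta$ on $E$ for large $i$. An affine inequality that holds on $E$ holds on $\operatorname{conv}E$. □

We also use Lévy's conditional Borel–Cantelli lemma [14, Sect. 12.15]: if $H_n\in\mathcal F_{n+1}$ for all $n$, then almost surely $\sum_n\Pr(H_n\mid\mathcal F_n)=\infty$ implies that infinitely many $H_n$ occur.

**Theorem 1** *Assume (A1)–(A5) and (B1)–(B3).*

*(a) With probability 1, $LB_n$, $J(\pi_n)$ and $J(\bar\pi_n)$ converge to $v^*$. In particular, for every $\epsilon>0$ the computed policies are $\epsilon$-optimal from some iteration on.*

*(b) If $UB$ is computed after iteration $n$ from $N$ fresh paths as in Section 4.2, then*
$$
\liminf_{N\to\infty}\ \Pr\big(J(\bar\pi_n)-v^*\le UB-LB_n\ \big|\ \mathcal F_n\big)\ge\alpha .
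$$
*The same holds for $\pi_n$ in place of $\bar\pi_n$ if $\rho(\tau_n+1)$ is added to $UB$.*

*Proof* (a) Fix $\epsilon>0$. Choose $m\ge1$ with $\rho(m)\le\epsilon/2$, and put $\eta=(1-\delta)\epsilon/2$. Call a node $s$ *violated* for $\pi_n$ if its depth is between $1$ and $m$ and $\hat v(s)>\hat z(s)+\eta$. Let $H_n$ be the event that iteration $n+1$ visits a node violated for $\pi_n$.

*Step 1: in every run, only finitely many $H_n$ occur.* Let $E\subseteq Y$ consist of the vertices of the finitely many polytopes
$$
Y(s)\cap\{y:\|y\|_\infty\le U(1+t)^\theta\},\qquad s\in S_t,\ t<m.
$$
Suppose that $H_n$ occurs at a node $s$, and put $\bar y=\hat y(\underline s)$. By (A2), $\bar y\in\operatorname{conv}E$. By (1), the iteration adds a cut $g$ on the variable $z(s_t)$ such that
$$
g(\bar y)\ge\hat v(s)>\hat z(s)+\eta\ge g'(\bar y)+\eta
$$
for every cut $g'$ on the same variable in $C_n$. The last inequality is feasibility in the subproblem at $\underline s$.

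If infinitely many $H_n$ occurred, we could take one such cut from each, and infinitely many of them would concern the same variable $z(k)$. Each of these exceeds all its predecessors by more than $\eta$ at some point of $\operatorname{conv}E$. By Proposition 1, they are bounded above on $E$ by the finite function $V^{*,k}$. This contradicts Lemma 1.

*Step 2: with probability 1, only finitely many $\pi_n$ have a violated node.* By (B2), the set of violated nodes of $\pi_n$ is determined by $\mathcal F_n$. If this set is nonempty and $n$ is large, (B3) gives $\Pr(H_n\mid\mathcal F_n)\ge q$. By Step 1 and Lévy's lemma, $\sum_n\Pr(H_n\mid\mathcal F_n)$ is finite almost surely, and the claim follows.

*Step 3: if $\pi_n$ has no violated node, then $J(\pi_n)\le LB_n+\epsilon$.* For $s\in S_t$ with $t<m$,
$$
f(\hat x(s),\hat y(s))=\hat v(s)-\delta\sum_kp_k\hat z(s,k)\le\hat v(s)-\delta\sum_kp_k\hat v(s,k)+\delta\eta .
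$$
Multiply by $\delta^tp_s$ and sum over these nodes. The terms in $\hat v$ telescope, leaving the root value $LB_n$ minus nonnegative terms at depth $m$. The first $m$ stages therefore cost at most $LB_n+\eta/(1-\delta)=LB_n+\epsilon/2$. The remaining stages cost at most $\rho(m)\le\epsilon/2$.

Together with Proposition 1, Steps 2 and 3 show that almost surely, for all large $n$,
$$
LB_n\le v^*\le J(\pi_n)\le LB_n+\epsilon .
$$
The same holds for $\bar\pi_n$, which agrees with $\pi_n$ on the first $m$ stages once $\tau_n\ge m$. Letting $\epsilon$ run through $1,1/2,1/3,\dots$ proves (a).

(b) Given $\mathcal F_n$, the $N$ values of $F$ are i.i.d. and bounded, with mean $J(\bar\pi_n)$. If their variance is zero, then $UB=J(\bar\pi_n)$. Otherwise the central limit theorem and the consistency of the sample standard deviation give $\Pr(UB\ge J(\bar\pi_n)\mid\mathcal F_n)\to\alpha$. Since $LB_n\le v^*$, the first claim follows. For the second, the two policies agree through stage $\tau_n$ and $f\ge0$, so $J(\pi_n)\le J(\bar\pi_n)+\rho(\tau_n+1)$. □

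As in [9], the word "approximate" refers to the normal approximation in (b), and the confidence level is that of a single evaluation.

## 5 Examples

The first example shows that bounded slopes cannot be assumed. The others explain the qualifications in Theorem 1. Throughout, $y_{-1}=0$ and $\delta=1/2$, and the initial cuts are $z(k)\ge0$.

**Example 1 (unbounded slopes).** Take the stage cost $1-y_t$ and the constraints
$$
0\le y_t\le1,\qquad y_t\le4y_{t-1}+\beta .
$$
Here $\beta=0$ at stage 0 and in scenario 1, and $\beta=1$ in scenario 2. The two scenarios are equally likely. Assumptions (A1)–(A5) hold, with $Y=[0,1]$. It is optimal to take each $y_t$ as large as possible, which gives $V^{*,2}=0$ and
$$
V^{*,1}(y)=\sum_{t\ge0}4^{-t}\max\{0,\,1-4^{t+1}y\}.
$$
The right derivative of $V^{*,1}$ at $0$ is $-\infty$. Since $y_0=0$ is forced, $LB_n\to v^*$ requires cuts $g_i\le V^{*,1}$ on $[0,1]$ with $g_i(0)\to V^{*,1}(0)$. Their slopes must tend to $-\infty$. Thus the Lipschitz hypotheses of [6,8] fail here, as does the gradient bound invoked in the proof of [9, Lemma 1].

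**Example 2 (bounding the optimal solution is not enough).** Take one scenario, the cost $x_t$, and the constraints $y_t\ge\max\{0,4y_{t-1}\}$ and $x_t\ge\max\{0,y_t-1\}$. The zero solution is optimal, and any $y_0>0$ leads to infinite cost.

If all cuts are nonpositive on $[0,a]$, with $0<a\le1$, then the subproblem has value zero for incoming states in $[0,a/4]$. The next cut is therefore nonpositive on $[0,a/4]$. By induction, the root subproblem always has an optimal solution with $y_0>0$. A solver that returns the largest optimal $y_0$ yields $J(\pi_n)=\infty$ for every $n$.

**Example 3 (cuts that are not tight).** Take one scenario, no state, the cost $x_t$, the constraint $x_t=1$, and the redundant constraint $x_t\ge1/2$. Suppose the strongest cut is $z\ge a$, with $a<1$. A dual solution that uses only this cut and the redundant constraint gives the violated cut $z\ge(1+a)/2$, whose right-hand side is again below 1. With such cuts, $LB_n\le3/2$ for all $n$, whereas $v^*=2$.

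**Example 4 (which policy is certified).** Take one scenario, the cost $x_t$, and the constraints
$$
0\le y_t\le\min\{3,\,y_{t-1}+1\},\qquad\max\{0,\,y_{t-1}-2\}\le x_t\le1 .
$$
Let the solver return the largest optimal state. For $\tau=1$ it visits $y_0=1$ and $y_1=2$, and no cut is generated. With the constant state $0$ as continuation, $UB=LB=0$. Yet the purely greedy policy reaches $y_2=3$ and pays 1 at each later stage. The correction term in Theorem 1(b) therefore cannot be omitted.

If the forward passes instead always choose $y_t=0$, no cut is ever generated, and the suboptimal policy just described remains greedy forever. This is the reason for (B2).

**Example 5 (reusing the paths).** Let $\xi_0=0$, and let $\xi_t=\pm1$ with equal probabilities for $t\ge1$. Take the cost $x_t$ and the constraints $|y_t|\le1$ and $|y_{t-1}-\xi_t|\le x_t\le2$. For $t\ge1$ we have $|y_{t-1}-\xi_t|=1-\xi_ty_{t-1}$, so every choice of states is optimal and $v^*=1$.

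The tight cuts can be taken of the form $z(\xi)\ge a-\xi y$ with $a\ge1$. Once both scenarios have a cut, all states are tied in every subproblem. Let $a_\xi$ be the largest intercept for scenario $\xi$. From then on, each path containing both scenarios at least halves $2-\min_\xi a_\xi$. Hence $v^*-LB=O(2^{-\tau})$ almost surely.

Draw one path for each $\tau$, and evaluate $UB$ on these $N=\tau$ paths, as extended in step 2. Let $\bar Z$ be the sample mean of $\sum_{t=1}^\tau2^{-t}\xi_t$ over these paths. Let the solver break ties by choosing the state $1$ if $\bar Z\ge0$, and $-1$ otherwise. Then $\operatorname{mean}(F)=v^*-|\bar Z|$. The true gap is zero, but for $\alpha>1/2$ the central limit theorem gives $\Pr(UB-LB\ge0)\to2\alpha-1<\alpha$.

## 6 Conclusions

Under the conditions used in its original analysis, the convergence of B² follows from a comparison of cuts at finitely many states, the conditional Borel–Cantelli lemma, and a telescoping sum. Polyhedrality of the sets of feasible states takes the place of a Lipschitz bound, which may not exist. The argument is qualitative, and for problems with uniformly Lipschitz cuts the analyses in [6,8] give additional information on the number of iterations of related algorithms.
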